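\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Post-Selection Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm satisfies \emph{post hoc generalization} if its answers do not lead the analyst to a statistic on which the sample misrepresents the population. Nissim, Smith, Steinke, Stemmer and Ullman proved that such an algorithm needs $\tilde\Omega(\sqrt k/\eps^2)$ samples to answer $k$ adaptive statistical queries with error $\eps$.

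We show that the sample complexity is $(1+o(1))\sqrt{2\pi k}/\eps^2$, and that the optimal failure probability drops from $1-o(1)$ to $o(1)$ at this threshold. More generally, any algorithm that achieves population error $\alpha$ from $n$ samples can be made to overfit by $(1-o(1))\sqrt{2\pi k}/(\alpha n)$. An efficient algorithm attains this trade-off, including its constant, when the overfitting is small and $k$ is large. Finally, we show that the sample complexity for error $\eps$ and failure probability $\delta$ is $\Theta((\sqrt k+\log(1/\delta))/\eps^2)$.
\end{abstract}

\section{Introduction}

An analyst studies a population $\cP$ through a sample $X$ of $n$ independent points, choosing each question after seeing the answers to the earlier ones. How much of the sample's value as evidence about $\cP$ must these answers use up?

We study this question for \emph{statistical queries} $q:\cX\to[-1,1]$, in the model of Dwork et al.~\cite{DFH15}. Write $q(\cP)=\E_{x\sim\cP}[q(x)]$ and $q(X)=\frac1n\sum_i q(X_i)$. There are two things to ask of an algorithm that holds $X$ and answers such queries. It should be \emph{accurate}: each answer should be close to $q(\cP)$. It should also satisfy \emph{post hoc generalization}~\cite{CLNRW16}: each query that the analyst finds should have $q(X)$ close to $q(\cP)$. We give the two requirements separate tolerances.

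\begin{defn}\label{def:valid}
An algorithm is \emph{$(\alpha,\eps,\delta)$-valid} for $k$ queries if, for every population and every adaptive analyst, the queries $q^j$ and answers $a^j$ satisfy
$$\Pr\Bigl[\exists j\in[k]:\ |a^j-q^j(\cP)|>\alpha\ \text{ or }\ |q^j(X)-q^j(\cP)|>\eps\Bigr]\le\delta .$$
Let $n^*(k,\alpha,\eps,\delta)$ be the least sample size for which such an algorithm exists over every finite domain.
\end{defn}

The main theorem of Nissim, Smith, Steinke, Stemmer and Ullman~\cite{NSSSU18} is a lower bound for $\alpha=\eps$. Combined with the algorithm of Dagan and Kur~\cite{DK22}, it shows that for $\delta=1/100$ and $k$ not too small,
$$\Omega\Bigl(\frac{\sqrt k}{\eps^2\sqrt{\log(1/\eps)}}\Bigr)\ \le\ n^*(k,\eps,\eps,\delta)\ \le\ O\Bigl(\frac{\sqrt{k\log(1/\eps)}}{\eps^2}\Bigr).$$
(The lower bound is often quoted without its logarithm.) It was long open whether accuracy alone forces this many samples. Gribelyuk et al.~\cite{GLL26} recently showed that it does not: $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for accuracy $\alpha$. Post hoc generalization therefore has a price of its own, and this paper determines it.

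\subsection{Our Results}

\subsubsection{A Sharp Threshold}

\begin{theorem}\label{thm:main}
Fix any $\delta\in(0,1)$. As $k\to\infty$ and $\eps\to0$, at arbitrary relative rates,
$$n^*(k,\eps,\eps,\delta)=(1+o(1))\,\frac{\sqrt{2\pi k}}{\eps^2}.$$
\end{theorem}

This is the case $\alpha=\eps$ of a trade-off between accuracy and generalization.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb} and~\ref{thm:ub}]\label{thm:tradeoff}
Fix $\delta\in(0,1)$, and let $k\to\infty$ and $\alpha\to0$. For every $\eps>0$,
$$n^*(k,\alpha,\eps,\delta)\ge(1-o(1))\,\frac{\sqrt{2\pi k}}{\alpha\eps}.$$
An efficient algorithm matches this bound up to a factor $1+o(1)$ whenever
\begin{equation}\label{eq:regime}
\eps^2\log(1/\alpha)\to0\qquad\text{and}\qquad\Bigl(\frac\alpha\eps+\frac{\eps^3}{\alpha^3}\Bigr)\frac{\log k}{\sqrt k}\to0 .
\end{equation}
\end{theorem}

For unequal tolerances, the theorem of~\cite{NSSSU18} gives $\tilde\Omega(\sqrt k/\max\{\alpha,\eps\}^2)$, and our lower bound is larger by the ratio of the two tolerances. For example, it shows that every $\alpha$-accurate algorithm using $\tilde O(\sqrt k/\alpha)$ samples can be made to overfit by $\tilde\Omega(1)$. The earlier theorem gives only $\tilde\Omega(\sqrt\alpha)$. We do not claim that the lower bound is tight outside the range~\eqref{eq:regime}.

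The lower bound uses a fingerprinting analyst, which keeps a score for each point of the domain. Our analyst gives different points different biases, concentrating on those whose final score could still have either sign. This keeps the final query bounded without discarding any points, and makes it useless for the algorithm to lean on some sample points more than others. For the upper bound we show that noise addition overfits by no more than this analyst achieves, and we remove the resulting bias from the answers by reweighting the sample.

\subsubsection{Tight Bounds for High Confidence}

Our last result gives up the leading constant, but holds for every $k$ and for arbitrarily small $\delta$.

\begin{theorem}\label{thm:conf}
There is an absolute constant $c>0$ such that for all $k\ge1$, $0<\eps\le\alpha\le c$ and $0<\delta\le c$,
$$n^*(k,\alpha,\eps,\delta)=\Theta\Bigl(\frac{\sqrt k}{\alpha\eps}+\frac{\log(k/\delta)}{\eps^2}\Bigr).$$
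In particular, $n^*(k,\eps,\eps,\delta)=\Theta\bigl((\sqrt k+\log(1/\delta))/\eps^2\bigr)$.
\end{theorem}

The two halves of Theorem~\ref{thm:tradeoff} are proved in Sections~\ref{sec:lb} and~\ref{sec:ub}, and Theorem~\ref{thm:conf} in Section~\ref{sec:conf}.

\subsection{Related Work}

Fingerprinting lower bounds for adaptive queries originate with Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15}. We use the random masks of~\cite{HU14}, and we follow~\cite{NSSSU18} in turning the scores into a final overfitting query. Our integration by parts is a form of the fingerprinting lemma~\cite{SU15,DSSUV15,CWZ23}. Lyu and Talwar~\cite{LT24} extended the lower bound for simultaneous sample and population accuracy to small domains, where it is tight up to a logarithmic factor. As in the main theorem of~\cite{NSSSU18}, our domain has dimension about $k$.

The upper bound $\tilde O(\sqrt k/\eps^2)$ comes from differential privacy~\cite{DFH15,BNS16}. Dagan and Kur~\cite{DK22} used bounded noise to reach $O(\sqrt{k\log(1/\eps\delta)}/\eps^2)$. The high-probability bounds of~\cite{SL21,Bla23} also have logarithmic factors multiplying $\sqrt k$. The design of our algorithm in Section~\ref{sec:ub}, in which a holdout detects errors and a quadratic potential bounds the number of reweighting steps, is the estimator--corrector--learner scheme of Gribelyuk et al.~\cite{GLL26}. What is new there is the exact bound on overfitting (Proposition~\ref{prop:gen}) and an implementation of the scheme that loses no constant factor. We also use the monitor argument of~\cite{BNS16}, the description-length analysis of a holdout from~\cite{DFH15b}, and the posterior viewpoint of~\cite{JLN20,SL21}. The cosine-squared density that we use is the classical minimizer of Fisher information on an interval (see~\cite{Bic81}).

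\section{Lower Bounds for Statistical Queries}\label{sec:lb}

\subsection{The Adaptive Query Game}

The analyst $\cA$ chooses a distribution $\cP$ on a finite set $\cX$, and the algorithm $\cM$ receives $X\sim\cP^{\otimes n}$. In each round $j\in[k]$, the analyst sends a complete description of a query $q^j$, and $\cM$ returns a real number $a^j$. Both parties may be randomized and computationally unbounded. The analyst learns about $X$ only through the answers. Logarithms are natural.

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lb}
For every $\eta\in(0,1)$ there is a $C$ such that the following holds for all $k\ge C$, $0<\alpha\le1/C$ and $n\ge1$. There is an analyst over $\pmo^{k+O(\log(nk/\alpha))}$ such that, for every $\cM$, with probability at least $1-\eta$ some $j\in[k]$ has
$$|a^j-q^j(\cP)|>\alpha\qquad\text{or}\qquad|q^j(X)-q^j(\cP)|>(1-\eta)\frac{\sqrt{2\pi k}}{\alpha n}.$$
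\end{theorem}

Fix $\gamma\in(0,1/4)$. In this section, implicit constants depend only on $\gamma$. Limits are taken as $k\to\infty$ and $\alpha\to0$, and are uniform in $n$ and $\cM$. The analyst uses the following objects.
\begin{itemize}
\item Let $\omega=\frac{\pi}{2(1+2\gamma)}$. Let $\phi$ be a compactly supported $C^1$ function equal to $\tan(\omega t)$ for $|t|\le1+\gamma$. On that interval, $\phi'=\omega(1+\phi^2)$.
\item Let $u(z,v)=\E[\operatorname{sign}(z+\sqrt v\,G)]$ for a standard Gaussian $G$, and let $g=\partial_zu$. Both solve the heat equation $\partial_vF=\frac12\partial_z^2F$, and their derivatives of each order are bounded when $v$ is bounded away from $0$. Put $g_0=g(0,1+\gamma)=\sqrt{2/(\pi(1+\gamma))}>0.7$.
\item Let $\rho$ be the symmetric triangular density on $[-\sqrt\alpha,\sqrt\alpha]$, so that $\int|\rho'|=2/\sqrt\alpha$.
\item Let $\kappa=\alpha/(nk)$, and let $N$ be the least power of two that is at least $\kappa^{-3}$.
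\end{itemize}

\begin{framed}
\noindent\textbf{Algorithm 1: the analyst.}

\noindent Draw independent uniform masks $m_1,\dots,m_N\in\pmo^k$, and let $\cP$ be uniform on the points $(i,m_i)$ of $[N]\times\pmo^k$. Set $R_0=1$ and $z_i^0=0$ for all $i$. For $j=1,\dots,k$:
\begin{enumerate}
\item Set $\ell_j=(1+\gamma)k-j+1$ and $\lambda_j=\sqrt{R_{j-1}/\ell_j}$.
\item Set $g_i^j=g(z_i^{j-1},R_{j-1}+\gamma)$, \ $\bar g^j=\max\{\frac12,\frac1N\sum_ig_i^j\}$ and $w_i^j=g_i^j/\bar g^j$.
\item Draw $p^j\sim\rho$, and then independent signs $q_i^j\in\pmo$ with means $p^jw_i^j$.
\item Ask the query $q^j(i,b)=b^jm_i^jq_i^j$ and receive $a^j$.
\item Set $\phi_j=\phi((a^j-p^j)/\alpha)$ and $y_i^j=q_i^j/(1+p^jw_i^jq_i^j)$. Update
$$z_i^j=z_i^{j-1}+\lambda_j\phi_jy_i^j,\qquad R_j=R_{j-1}-\lambda_j^2\phi_j^2 .$$
\end{enumerate}
Finally, let $h(i,b)=\sum_{j=1}^k\lambda_j\phi_jg_i^jy_i^j$ and ask $q^*=h/(1+\gamma)$.
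\end{framed}

This analyst asks $k+1$ queries. Running it with $k-1$ in place of $k$ changes the bound by a factor $1-o(1)$.

Note that $q^j(i,m_i)=q_i^j$. Since $R_j=R_{j-1}(1-\phi_j^2/\ell_j)$ and $\ell_j\ge\gamma k$, for large $k$ we have $0<R_j\le1$ and $\lambda_j=O(k^{-1/2})$. Hence $w_i^j=O(1)$, and the means in Step~3 are $O(\sqrt\alpha)$. Given the past and $p^j$, the variables $y_i^j$ are independent and have mean zero. They always satisfy $(y_i^j)^2=1+O(\sqrt\alpha)$.

The analysis consists of four claims. The first shows that $q^*$ is a legal query.

\begin{claim}\label{clm:heat}
For $F\in\{u,g\}$, every $i\in[N]$, every $t\le k$ and every execution,
$$F(z_i^t,R_t+\gamma)=F(0,1+\gamma)+\sum_{j\le t}\lambda_j\phi_j\,\partial_zF(z_i^{j-1},R_{j-1}+\gamma)\,y_i^j+O(\sqrt\alpha+k^{-1/2}).$$
In particular, $|h|\le1+o(1)$ everywhere.
\end{claim}
\begin{proof}
Expand the change in round $j$ by Taylor's theorem. By the heat equation, the second-order term in $z$ and the first-order term in $v$ add up to $\frac12\partial_z^2F\cdot\lambda_j^2\phi_j^2((y_i^j)^2-1)=O(\sqrt\alpha/k)$. The remainder is $O(k^{-3/2})$. Now sum over $j$. For the last statement take $F=u$ and $t=k$, and use $|u|\le1$ and $u(0,1+\gamma)=0$.
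\end{proof}

The second claim says that the step sizes adapt to whatever answers $\cM$ gives.

\begin{claim}\label{clm:budget}
In every execution, $\sum_{j=1}^k\lambda_j(1+\phi_j^2)\ge2(1-\sqrt\gamma)\sqrt k-o(1)$.
\end{claim}
\begin{proof}
Let $W_j=\sqrt{\ell_jR_{j-1}}$ for $j\le k+1$, where $\ell_{k+1}=\gamma k$. Then $W_j=\ell_j\lambda_j$ and $W_{j+1}=W_j\sqrt{(1-1/\ell_j)(1-\phi_j^2/\ell_j)}$, so
$$W_j-W_{j+1}=\tfrac12\lambda_j(1+\phi_j^2)+O(k^{-3/2}).$$
Sum over $j$, using $W_1\ge\sqrt k$ and $W_{k+1}\le\sqrt{\gamma k}$.
\end{proof}

The third claim controls the population averages.

\begin{claim}\label{clm:pop}
With probability $1-o(1)$, we have $|h(\cP)|=O(\kappa\sqrt k)$ and, for all $j$ simultaneously, $\bar g^j=g_0+o(1)$ and $|q^j(\cP)-p^j|\le\kappa$.
\end{claim}
\begin{proof}
Given the past and $p^j$, each of
$$\frac1N\sum_ig_i^jy_i^j,\qquad\frac1N\sum_i\partial_zg(z_i^{j-1},R_{j-1}+\gamma)\,y_i^j,\qquad\frac1N\sum_i(q_i^j-p^jw_i^j)$$
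is an average of independent, centered, $O(1)$-bounded variables. Since $N\kappa^2\ge k$, Hoeffding's inequality shows that all $3k$ averages lie in $[-\kappa,\kappa]$, except with probability $6ke^{-\Omega(k)}$. The first average gives the bound on $h(\cP)$. The second, together with Claim~\ref{clm:heat} for $F=g$, gives $\frac1N\sum_ig_i^j=g_0+o(1)$. This exceeds $\frac12$, so it equals $\bar g^j$, and therefore $\frac1N\sum_iw_i^j=1$. The third average is then $q^j(\cP)-p^j$.
\end{proof}

The last claim evaluates $h$ on the sample. Write $\phi'_j=\phi'((a^j-p^j)/\alpha)$.

\begin{claim}\label{clm:sample}
Conditioned on the sample points being distinct,
$$n\,h(X)=\frac1\alpha\sum_{j=1}^k\lambda_j\bar g^j\phi'_j+O\bigl(\sqrt{k/\alpha}\bigr)+\Xi,\qquad\text{where }\ \E[\Xi^2]=O(n+\alpha^{-2}).$$
\end{claim}

We deduce the theorem before proving this claim.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
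Suppose first that $n\le k/(\alpha^2\sqrt{\log k})$. The sample points are distinct except with probability $n^2/N=o(1)$. By Chebyshev's inequality, $|\Xi|=o(\sqrt k/\alpha)$ with probability $1-o(1)$. Assume these events and the event of Claim~\ref{clm:pop}, and assume that every answer is within $\alpha$ of $q^j(\cP)$. Then $|a^j-p^j|\le(1+\gamma)\alpha$, so $\phi'_j=\omega(1+\phi_j^2)$ for all $j$. Claims~\ref{clm:budget}--\ref{clm:sample} now give
$$q^*(X)-q^*(\cP)\ge\Bigl(\frac{2g_0\omega(1-\sqrt\gamma)}{1+\gamma}-o(1)\Bigr)\frac{\sqrt k}{\alpha n}.$$
As $\gamma\to0$, the constant tends to $2\cdot\sqrt{2/\pi}\cdot\frac\pi2=\sqrt{2\pi}$. So it suffices to choose $\gamma$ small in terms of $\eta$.

If $n>k/(\alpha^2\sqrt{\log k})$, then $\sqrt{2\pi k}/(\alpha n)\le t/\sqrt n$ for $t=\sqrt{2\pi}(\log k)^{1/4}$. In this case the analyst instead takes $\cP$ uniform on $\pmo^k$ and queries the $k$ coordinates. The empirical means are independent. By the Berry--Esseen theorem, each exceeds $t/\sqrt n$ with probability at least $\Pr[G>t]-n^{-1/2}=k^{-o(1)}$. With probability $1-o(1)$, at least one of them does.
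\end{proof}

\subsubsection{Proof of Claim~\ref{clm:sample}}

Identify $X$ with its set of indices in $[N]$. Let $\cH_{j-1}$ consist of the sample with its masks, the coins of $\cM$, and all variables of rounds $1,\dots,j-1$, including the mask bits used in those rounds.

The function $q^j$ is determined by the bits $m_i^jq_i^j$. For $i\notin X$ these bits are uniform, and jointly independent of $\cH_{j-1}$, $p^j$ and $(q_i^j)_{i\in[N]}$. Condition on them and on $\cH_{j-1}$. This leaves the distribution in Step~3 unchanged, and makes the answer a fixed function $a(s)$ of $s=(q_i^j)_{i\in X}$.

Given $p^j=p$, the vector $s$ has probability $\pi_p(s)=\prod_{i\in X}\frac12(1+pw_i^js_i)$. Its logarithmic derivative in $p$ is $S_j:=\sum_{i\in X}w_i^jy_i^j$. Since $\rho$ vanishes at its endpoints, integration by parts gives, under this conditioning,
$$\E[\phi_jS_j]=\sum_s\int\rho(p)\,\phi\Bigl(\frac{a(s)-p}\alpha\Bigr)\partial_p\pi_p(s)\,dp=\frac{\E[\phi'_j]}\alpha-\sum_s\int\rho'(p)\,\phi\Bigl(\frac{a(s)-p}\alpha\Bigr)\pi_p(s)\,dp .$$
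Thus $D_j=\phi_jS_j-\phi'_j/\alpha$ satisfies $\E[D_j\mid\cH_{j-1}]=O(\alpha^{-1/2})$. Given $p^j$, the sum $S_j$ has $n$ independent, centered, bounded terms, so $\E[D_j^2\mid\cH_{j-1}]=O(n+\alpha^{-2})$.

By definition, $n\,h(X)=\sum_j\lambda_j\bar g^j\phi_jS_j$. The coefficients $\lambda_j\bar g^j$ are $O(k^{-1/2})$ and are determined by $\cH_{j-1}$. The claim follows with the martingale $\Xi=\sum_j\lambda_j\bar g^j(D_j-\E[D_j\mid\cH_{j-1}])$.\qed

\section{A Matching Upper Bound}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Fix $A>1$. Let $k\to\infty$ and $\alpha\to0$, with $\eps$ satisfying~\eqref{eq:regime}. Then there is an $(\alpha,\eps,o(1))$-valid algorithm for $k$ queries that uses $n=\lceil A\sqrt{2\pi k}/(\alpha\eps)\rceil$ samples. It evaluates queries only on the sample and, apart from drawing its noise, performs $O(nk)$ arithmetic operations.
\end{theorem}

All estimates below are uniform in the domain, the population and the analyst. We may condition on the analyst's coins and assume that $\cP$ has full support. For functions on $\cX$, the inner product $\ip\cdot\cdot$ and the norms $\|\cdot\|_p$ are taken with respect to $\cP$. We write $c_*=\sqrt{2/\pi}$.

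\subsection{Noisy Queries on a Poisson Sample}

We first study a simpler game with $T\to\infty$ rounds. Here $\tilde O$ hides powers of $\log T$. The noise is a slightly smoothed cosine-squared variable.

\begin{lemma}\label{lem:noise}
There is a random variable $Z$ with a positive smooth density $f$ such that $\psi=-f'/f$ satisfies
$$\E\psi(Z)=0,\qquad\E\psi(Z)^2=\E\psi'(Z)=1,\qquad\sup\,(|\psi|+|\psi'|+|\psi''|)=\tilde O(1).$$
Moreover, $\E(|Z|-(1+\gamma)\pi)_+=o(1/T)$ for each fixed $\gamma>0$.
\end{lemma}
\begin{proof}
Let $Z'$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$. Let $Z''$ be an independent logistic variable with scale $s=1/\log^2T$, and let $I$ be the Fisher information of $Z'+Z''$. Convolution does not increase Fisher information, so $I\le\pi^2$. By the Cram\'er--Rao inequality, $I\ge1/\mathrm{Var}(Z'+Z'')\ge1$ for large $T$.

Take $Z=\sqrt I\,(Z'+Z'')$, which has Fisher information $1$. The three identities follow from $\int f'=\int f''=0$. For $r\le3$, the $r$-th derivative of the logistic density is bounded by $O(s^{-r})$ times the density, and convolution preserves this property. This bounds $\psi$, $\psi'$ and $\psi''$. The tail bound follows from $|Z|\le\pi(1+|Z''|)$.
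\end{proof}

In the \emph{Poisson game}, $S$ is a multiset of $\mathrm{Poisson}(\nu)$ independent draws from $\cP$, and $\hat S(q)=\frac1\nu\sum_{x\in S}q(x)$. In round $t\in[T]$, a query $q_t:\cX\to[-1,1]$ is chosen as a function of $b_1,\dots,b_{t-1}$. It is answered by $b_t=\hat S(q_t)+\tau Z_t$, where the $Z_t$ are independent copies of $Z$. Put
$$\mu=\frac{\sqrt T}{\tau\nu},\qquad\Lambda_t(x)=\prod_{l\le t}\frac{f(Z_l-\mu q_l(x)/\sqrt T)}{f(Z_l)},\qquad M_t=\frac1{\sqrt T}\sum_{l\le t}\psi(Z_l)\,q_l .$$
Adding $x$ to $S$ multiplies the density of $b_{\le t}$ by $\Lambda_t(x)$. The Mecke formula~\cite[Theorem 4.1]{LP17} states that $\E\sum_{x\in S}F(x,S)=\nu\,\E\,\E_{x\sim\cP}F(x,S+x)$. It therefore gives
\begin{equation}\label{eq:mecke}
\E\Bigl[\frac1\nu\sum_{x\in S}F(x,S,b_{\le t})\Bigr]=\E\,\E_{x\sim\cP}\bigl[F(x,S+x,b_{\le t})\,\Lambda_t(x)\bigr]
\end{equation}
for every $F$ that is bounded by a polynomial in $|S|$.

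\begin{lemma}\label{lem:lr}
Suppose that $\mu\to0$. For every $x$, the process $\Lambda_t(x)$ is a martingale with mean $1$ in the filtration of $(S,b_{\le t})$, and eventually
$$\E(\Lambda_t(x)-1)^2\le2\mu^2,\qquad\E\bigl(\Lambda_t(x)-1-\mu M_t(x)\bigr)^2=O(\mu^4),\qquad\E\Lambda_t(x)^\theta\le e^{2\theta^2\mu^2},$$
the last for all $1\le|\theta|\le T^{1/4}/\mu$.
\end{lemma}
\begin{proof}
Write the $l$-th factor as $1+D_l$, and let $D_l'=\mu q_l(x)\psi(Z_l)/\sqrt T$. Both $D_l$ and $D'_l$ have conditional mean zero, and $D_l-D_l'=\tilde O(\mu^2/T)$. So $D_l$ has conditional variance at most $(1+o(1))\mu^2/T$, which gives the first bound. For the second,
$$\Lambda_t(x)-1-\mu M_t(x)=\sum_{l\le t}\bigl((\Lambda_{l-1}(x)-1)D_l+D_l-D_l'\bigr)$$
is a martingale whose increments have variance $O(\mu^4/T)$. For the third, $\theta D_l=o(1)$, so $(1+D_l)^\theta\le1+\theta D_l+(1+o(1))\theta^2D_l^2$. Take conditional expectations one round at a time.
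\end{proof}

The following proposition is the source of the constant. Its proof is deferred to Section~\ref{sec:gen}.

\begin{prop}\label{prop:gen}
Suppose that $\mu\to0$ and $\log T=o(\nu\mu^2)$. If $h_1,\dots,h_T:\cX\to[-1,1]$ are determined by $b_1,\dots,b_T$, then
$$\E\Bigl(\max_j|\hat S(h_j)-h_j(\cP)|-c_*\mu\Bigr)_+=o(\mu).$$
\end{prop}

\subsection{The Algorithm}

To match Theorem~\ref{thm:lb}, nearly all of the error allowance $\alpha$ must be spent on noise. This leaves no room for the bias caused by overfitting, so we remove that bias by reweighting.

Fix a constant $\gamma\in(0,1/10)$ with $\frac{1+\gamma}{A(1-4\gamma)(1-2\gamma)}+\gamma<1$. By~\eqref{eq:regime}, there is an integer $B$ with
\begin{equation}\label{eq:B}
1+\eps^2/\alpha^2=o(B)\qquad\text{and}\qquad B\log k=o\bigl(n\min\{\alpha,\eps\}^2\bigr).
\end{equation}
In particular $B=o(\sqrt k)$. Set $T=k+B$, $\nu=(1-2\gamma)n$, $\sigma=(1-4\gamma)\alpha/\pi$ and $\eta=\gamma\alpha/4$.

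\begin{framed}
\noindent\textbf{Algorithm 2: the mechanism.}

\noindent Let $S$ be the first $\mathrm{Poisson}(\nu)$ sample points, and let $H$ be the last $\lfloor\gamma n\rfloor$. Set $w\equiv1$. On query $q$:
\begin{enumerate}
\item Compute $a=\hat S(wq)+\sigma Z$ with a fresh copy of $Z$.
\item If $|a-q(H)|\le(1-\gamma)\alpha$, return $a$.
\item Otherwise \emph{reject}. Let $s=\operatorname{sign}(a-q(H))$, replace $w$ by $w-\eta sq$ clipped pointwise to $[1-\gamma,1+\gamma]$, and go back to Step~1.
\end{enumerate}
After $B$ rejections in total, answer all remaining queries with $0$.
\end{framed}

The algorithm stores $w$ only on $S$, but the analysis regards $w$ as a function on $\cX$. With probability $o(1)$, the Poisson variable exceeds $n-|H|$. In the analysis we then supply $S$ with fresh points, so that $S$ is exactly Poisson and independent of $H$.

Conditioned on $H$, the executions of Step~1 form a Poisson game with queries $wq/(1+\gamma)$ and $\tau=\sigma/(1+\gamma)$. We pad it with zero queries to length $T$. Its parameter satisfies
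\begin{equation}\label{eq:mu}
c_*\mu=\frac{(1+\gamma+o(1))\,\eps}{A(1-4\gamma)(1-2\gamma)} .
\end{equation}
So $\mu\to0$, and $\log T=o(\nu\mu^2)$ by~\eqref{eq:B}.

\begin{claim}\label{clm:holdout}
With probability $1-o(1)$, every query of the analyst has $|q(H)-q(\cP)|\le\gamma\min\{\alpha,\eps\}$.
\end{claim}
\begin{proof}
Fix $S$ and the noise. The interaction is then determined by the times and signs of the rejections. So all queries belong to a family of at most $k(2T+1)^B$ functions that does not depend on $H$. Apply Hoeffding's inequality, a union bound and~\eqref{eq:B}.
\end{proof}

\begin{claim}\label{clm:reject}
With probability $1-o(1)$, there are fewer than $B$ rejections.
\end{claim}
\begin{proof}
Let $\cG_t$ be generated by $H$ and $b_{\le t}$, and let $L_t=\E[\Lambda_t\mid\cG_t]=\E[\Lambda_T\mid\cG_t]$. This is a martingale of functions on $\cX$. By~\eqref{eq:mecke}, $\E[\hat S(g)\mid\cG_t]=\ip{L_t}g$ for every bounded $g$ determined by $\cG_t$.

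Put $\ell_t=\|(|L_t-1|-\gamma/4)_+\|_1$. Call time $t$ \emph{good} if, for all $l\le t$, we have $\ell_l\le\eta/2$ and $|\E[Z_l\mid\cG_l]|\le(1+\gamma)\pi$, and the query processed at time $l$ satisfies the bound of Claim~\ref{clm:holdout}. This event belongs to $\cG_t$.

\emph{All times are good with probability $1-o(1)$.} The condition on $Z_l$ follows from the tail bound in Lemma~\ref{lem:noise}, using Jensen's inequality, Markov's inequality and a union bound. For $\ell_t$, take $\theta=(20/\gamma)\log(1/\alpha)$. By~\eqref{eq:regime} we eventually have $1/\alpha\le k/\eps$, so $\theta\mu=O(\log k)$ and Lemma~\ref{lem:lr} applies. Also $\theta^2\mu^2=o(\log(1/\alpha))$. For $y>0$,
$$(|y-1|-\gamma/4)_+\le(1+\gamma/4)^{1-\theta}y^\theta+(1-\gamma/4)^\theta y^{-\theta}.$$
With Jensen's inequality this gives $\E\ell_T\le3\alpha^4e^{2\theta^2\mu^2}=o(\eta)$. Since $\ell_t$ is a nonnegative submartingale, Doob's inequality gives $\Pr[\max_t\ell_t>\eta/2]=o(1)$.

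\emph{Each rejection at a good time makes progress.} Define
$$\Phi(L,w)=\ip L{w^2-1}-2\ip1{w-1}.$$
Suppose that a rejection occurs at a good time $t$. Then $s(a-q(\cP))>(1-2\gamma)\alpha$. Taking conditional expectations in Step~1 gives $a=\ip{L_t}{wq}+\sigma\E[Z_t\mid\cG_t]$, and the last term is at most $(1-3\gamma)\alpha$ in absolute value. Hence
$$s\ip{L_tw-1}q\ge\gamma\alpha=4\eta .$$
Write the change in $w$ as $d=-\eta sq+e$, where $e$ is the effect of clipping. Then $|d|,|e|\le\eta$. Moreover $e<0$ only where $w>1+\gamma/2$, and $e>0$ only where $w<1-\gamma/2$. So the function $y\mapsto(yw-1)e$ is nonpositive for $|y-1|\le\gamma/4$. It is also $2\eta$-Lipschitz, which gives $\ip{L_tw-1}e\le2\eta\ell_t\le\eta^2$. Finally $\|L_t\|_1\le1+\gamma/4+\ell_t\le2$. Therefore
$$\Phi(L_t,w+d)-\Phi(L_t,w)=2\ip{L_tw-1}d+\ip{L_t}{d^2}\le-8\eta^2+2\eta^2+2\eta^2=-4\eta^2 .$$

\emph{Counting rejections.} Let $w_t$ be the weights after time $t$, ignoring updates at times that are not good. Since $\Phi$ is affine in $L$, we have $\E\Phi(L_t,w_{t-1})=\E\Phi(L_{t-1},w_{t-1})$. Also $\Phi(L_0,w_0)=0$. If $R$ counts the rejections at good times, it follows that $\E\Phi(L_T,w_T)\le-4\eta^2\E R$.

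On the other hand, with $v=w-1\in[-1,1]$, the integrand of $\Phi(L,w)$ is
$$v^2+(L-1)(v^2+2v)\ge v^2-3|L-1||v|\ge-\tfrac94(L-1)^2 .$$
So $\E\Phi(L_T,w_T)\ge-\frac92\mu^2$ by Lemma~\ref{lem:lr}. Thus $\E R=O(\eps^2/\alpha^2)=o(B)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
On the events of Claims~\ref{clm:holdout} and~\ref{clm:reject}, every answer is returned in Step~2 and is within $\alpha$ of $q(\cP)$. For generalization, let $X^\circ$ denote the unused sample points. Then
$$n\bigl(q(X)-q(\cP)\bigr)=\nu\bigl(\hat S(q)-q(\cP)\bigr)+|H|\bigl(q(H)-q(\cP)\bigr)+(\nu-|S|)\,q(\cP)+\sum_{x\in X^\circ}\bigl(q(x)-q(\cP)\bigr).$$
With probability $1-o(1)$, the following bounds hold in absolute value for all $k$ queries. The first term is at most $n(c_*+o(1))\mu$, by Proposition~\ref{prop:gen} applied conditionally on $H$. The second is at most $n\gamma\eps$, by Claim~\ref{clm:holdout}. The last two are $O(\sqrt{n\log k})=o(n\eps)$, by Chebyshev's and Hoeffding's inequalities, since $X^\circ$ is independent of the interaction given $|S|$. By~\eqref{eq:mu} and the choice of $\gamma$, the total is eventually less than $n\eps$.
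\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}\label{sec:gen}

We reveal all but a small part of the sample, and show that the posterior mean of the hidden part is approximated by a ridge regression estimate. We then show that this estimate is nearly a martingale, with variance at most $1$ at each point of $\cX$ and small variance along each unit vector. These two properties bound its $L^1$ norm by about $c_*$.

\paragraph{Step 1: The posterior mean of a hidden subsample.}
Let $\beta=\sqrt{(\log T)/\nu}$, so that $\beta=o(\mu)$. Put $h_{-j}=-h_j$ and $h_0=0$, and for $|j|\le T$ define
$$s_j=\hat S(h_j)-h_j(\cP)-c_*\mu\,\mathbf 1\{j\ne0\}.$$
We must show that $\E\max_js_j=o(\mu)$. Given $S$ and $b_{\le T}$, draw an index $J$ with probability proportional to $e^{\beta\nu s_J}$. Its entropy is at most $\log(2T+1)$, so
\begin{equation}\label{eq:monitor}
\E\max_js_j\le\E s_J+\frac{\log(2T+1)}{\beta\nu}=\E s_J+o(\mu).
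\end{equation}
For fixed $b_{\le T}$, adding a point to $S$ changes each selection probability by a factor in $[e^{-2\beta},e^{2\beta}]$.

Fix a perfect square $K\ge1$. Implicit constants may depend on $K$. Split $S$ at random into independent Poisson samples $S'$ and $S''$ of mean sizes $\nu'=K/\mu^2$ and $\nu-\nu'$. This is possible because $\nu\mu^2\to\infty$. Let $\cF_t$ be generated by $S''$ and $b_{\le t}$, and define
$$\Delta(g)=\frac1\mu\Bigl(\frac1{\nu'}\sum_{x\in S'}g(x)-g(\cP)\Bigr),\qquad\xi_t=\frac1{\sqrt T}\,\psi\Bigl(Z_t+\frac K{\sqrt T}\Delta(q_t)\Bigr).$$
The argument of $\psi$ equals $\frac1\tau\bigl(b_t-\frac1\nu\sum_{x\in S''}q_t(x)-\frac{\nu'}\nu q_t(\cP)\bigr)$, so $\xi_t$ is $\cF_t$-measurable. Writing $q\otimes q$ for the operator $g\mapsto\ip qg\,q$, let
$$Q_t=\frac1T\sum_{l\le t}q_l\otimes q_l,\qquad C_t=(\mathrm{Id}+KQ_t)^{-1},\qquad m_t=C_t\sum_{l\le t}\xi_lq_l .$$
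The operator $C_t$ is a self-adjoint contraction on $L^2(\cP)$. Since $C_tg=g-KQ_tC_tg$ and $\|Q_tv\|_\infty\le\|v\|_2$, it also satisfies $\|C_tg\|_\infty\le(1+K)\|g\|_\infty$.

\begin{claim}\label{clm:ridge}
For every $t$, $\E\Delta(q_t)^2\le9$. Moreover, let $g:\cX\to[-1,1]$ be determined by $\cF_t$ or, if $t=T$, by $\cF_T$ and $J$. Then $\E\Delta(g)=\E\ip g{m_t}+o(1)$, uniformly in $t$ and $g$.
\end{claim}
\begin{proof}
Conditioned on $S''$, identity~\eqref{eq:mecke} holds with $S',\nu'$ in place of $S,\nu$, and with the same $\Lambda_t$. Apply it to $F=q_t(x)\Delta(q_t)$. Adding $x$ to $S'$ increases $\Delta(q_t)$ by $q_t(x)/(\mu\nu')$, so by Lemma~\ref{lem:lr},
$$\E\Delta(q_t)^2=\frac1\mu\E\bigl[\Delta(q_t)\ip{q_t}{\Lambda_t-1}\bigr]+\frac1K\E\ip{q_t^2}{\Lambda_t}\le\sqrt{2\,\E\Delta(q_t)^2}+1 .$$
This proves the first statement.

Next apply the identity to $F=g(x)$, averaged over $J$ if $g$ depends on $J$. Adding a point changes this average by $O(\beta)$. Hence
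\begin{equation}\label{eq:first}
\E\Delta(g)=\frac1\mu\E\ip g{\Lambda_t-1}+O(\beta/\mu)=\E\ip g{M_t}+o(1).
\end{equation}
By Taylor's theorem,
\begin{equation}\label{eq:xi}
\xi_l=\frac{\psi(Z_l)}{\sqrt T}+\frac KT\Delta(q_l)+\frac KT\bigl(\psi'(Z_l)-1\bigr)\Delta(q_l)+\tilde O(T^{-3/2})\,\Delta(q_l)^2 .
\end{equation}
Fix $x$, multiply by $q_l(x)$ and sum over $l\le t$. Since $Z_l$ is independent of $(S',S'',b_{<l})$, the third terms form a martingale with variance $\tilde O(1/T)$. The fourth terms contribute $\tilde O(T^{-1/2})$ in expected absolute value. Pairing with $g$ therefore gives
$$\E\Bigl\langle g,\sum_{l\le t}\xi_lq_l\Bigr\rangle=\E\ip g{M_t}+K\,\E\Delta(Q_tg)+o(1)=\E\Delta\bigl((\mathrm{Id}+KQ_t)g\bigr)+o(1),$$
where the second equality is~\eqref{eq:first}. Now replace $g$ by $C_tg/(1+K)$.
\end{proof}

Given $(S,b_{\le T},J)$, each point of $S$ lies in $S'$ with probability $\nu'/\nu$. Hence $\E[\hat S(h_J)-h_J(\cP)]=\mu\,\E\Delta(h_J)$. Since $h_0=0$, inequality~\eqref{eq:monitor} and Claim~\ref{clm:ridge} give
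\begin{equation}\label{eq:reduce}
\frac1\mu\E\max_js_j\le\E\bigl(\|m_T\|_1-c_*\bigr)_++o(1).
\end{equation}

\paragraph{Step 2: A martingale approximation.}
Let $r_t=C_tq_t$. This function is determined by $\cF_{t-1}$, and satisfies $\|r_t\|_2\le1$ and $\|r_t\|_\infty\le1+K$. The recursive least squares identities are
$$m_t-m_{t-1}=\Bigl(\xi_t-\frac KT\ip{q_t}{m_{t-1}}\Bigr)r_t,\qquad C_{t-1}-C_t=\frac KT\Bigl(1+\frac KT\ip{q_t}{C_{t-1}q_t}\Bigr)\,r_t\otimes r_t .$$
The first is checked by applying $\mathrm{Id}+KQ_t$ to both sides, and the second is the Sherman--Morrison formula. Summing the second gives
$$\frac1T\sum_tr_t\otimes r_t\ \preceq\ \frac1K(\mathrm{Id}-C_T)=Q_T(\mathrm{Id}+KQ_T)^{-1}.$$
The right side is at most $Q_T$, and also at most $\mathrm{Id}/K$. Test the first of these bounds against indicators of points. We find that, in every execution,
\begin{equation}\label{eq:qv}
\frac1T\sum_tr_t(x)^2\le1\ \text{ for all }x,\qquad\qquad\frac1T\sum_t\ip{r_t}g^2\le\frac{\|g\|_2^2}K\ \text{ for all }g .
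\end{equation}

Apply Claim~\ref{clm:ridge} at time $t-1$ to $g=\pm q_t$, with an arbitrary $\cF_{t-1}$-measurable sign. This shows that $\E\bigl|\E[\Delta(q_t)\mid\cF_{t-1}]-\ip{q_t}{m_{t-1}}\bigr|=o(1)$. Together with~\eqref{eq:xi}, it gives
$$\E\Bigl|\E[\xi_t\mid\cF_{t-1}]-\frac KT\ip{q_t}{m_{t-1}}\Bigr|=o(1/T).$$
So if $\zeta_t=\xi_t-\E[\xi_t\mid\cF_{t-1}]$ and $\tilde m_t=\sum_{l\le t}\zeta_lr_l$, then
\begin{equation}\label{eq:mart}
\E\|m_T-\tilde m_T\|_1=o(1).
\end{equation}
The martingale differences satisfy $|\zeta_t|=\tilde O(T^{-1/2})$. Since $\psi^2$ is $\tilde O(1)$-Lipschitz and $\E|\Delta(q_t)|\le3$, they also satisfy
\begin{equation}\label{eq:var}
\E[\zeta_t^2\mid\cF_{t-1}]\le\E[\xi_t^2\mid\cF_{t-1}]\le\frac{1+e_t}T,\qquad\text{where }e_t\ge0\text{ and }\E e_t=\tilde O(T^{-1/2}).
\end{equation}

\paragraph{Step 3: Bounding the norm.}
Fix $\kappa\in(0,1)$, and let $U(z,v)=\E|z+\sqrt v\,G|$. This function solves the heat equation, is convex in $z$, and is at least $|z|$. Its derivative in $z$ is the function $u$ of Section~\ref{sec:lb}. Define functions on $\cX$ by
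$$v_t=1+\kappa-\frac1T\sum_{l\le t}r_l^2,\qquad u_t=u(\tilde m_t,v_t).$$
By~\eqref{eq:qv}, $v_t\ge\kappa$. Expand $U(\tilde m_t(x),v_t(x))$ round by round, as in Claim~\ref{clm:heat}, and average over $x\sim\cP$. This gives
$$\|\tilde m_T\|_1\le c_*\sqrt{1+\kappa}+\sum_t\ip{u_{t-1}}{r_t}\,\zeta_t+\sum_td_t\Bigl(\zeta_t^2-\frac1T\Bigr)+o(1),$$
where $d_t=\frac12\ip{\partial_z^2U(\tilde m_{t-1},v_{t-1})}{r_t^2}$ is nonnegative, bounded and $\cF_{t-1}$-measurable.

By~\eqref{eq:var}, the second sum is at most $\sum_td_te_t/T$ plus a martingale of variance $\tilde O(1/T)$. So its positive part has expectation $o(1)$.

The first sum is a martingale with variance at most $\frac1T\sum_t\E\ip{u_{t-1}}{r_t}^2+o(1)$. Divide $[T]$ into $\sqrt K$ intervals, each of length at most $2T/\sqrt K$. If $t$ lies in the interval that begins at $t_0+1$, then
$$\ip{u_{t-1}}{r_t}^2\le2\ip{u_{t_0}}{r_t}^2+2\|u_{t-1}-u_{t_0}\|_2^2 .$$
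By the second bound in~\eqref{eq:qv}, the first terms contribute at most $2/K$ per interval to the variance. For the second terms, $\|r_l\|_2\le1$ and~\eqref{eq:var} give
$$\E\|\tilde m_{t-1}-\tilde m_{t_0}\|_2^2\le\frac{2+o(1)}{\sqrt K},\qquad\|v_{t-1}-v_{t_0}\|_2^2\le\|v_{t-1}-v_{t_0}\|_1\le\frac2{\sqrt K}.$$
Since $u$ is Lipschitz on $\{v\ge\kappa\}$, the variance is at most $D_\kappa^2/\sqrt K+o(1)$, where $D_\kappa$ depends only on $\kappa$.

Combining these bounds with~\eqref{eq:reduce} and~\eqref{eq:mart}, we obtain
$$\limsup\frac1\mu\E\max_js_j\le\kappa+D_\kappa K^{-1/4}.$$
The left side depends on neither $K$ nor $\kappa$. Let $K\to\infty$ and then $\kappa\to0$.\qed

\medskip
When $\alpha=\eps\to0$ and $k\to\infty$, condition~\eqref{eq:regime} holds automatically. Theorems~\ref{thm:lb} and~\ref{thm:ub} therefore imply Theorem~\ref{thm:main} as well as Theorem~\ref{thm:tradeoff}.

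\section{Tight Bounds for High Confidence}\label{sec:conf}

The upper bound in Theorem~\ref{thm:conf} needs only noise addition. It rests on an exponential moment bound for log-concave noise, which does not go through differential privacy.

\begin{lemma}\label{lem:mgf}
Let $f$ be a density with $f\le e^{-V}$, where $V:\mathbb R\to\mathbb R$ is convex and differentiable. Suppose that $k$ adaptive queries are answered by $a^j=q^j(X)+Z_j$, with independent $Z_j\sim f$. Then for every query $h$ that the analyst chooses from the transcript, and every real $\lambda$,
$$\E\,e^{\lambda n(h(X)-h(\cP))}\le e^{\lambda^2n}\Bigl(\int e^{-V(y)+V'(y)^2/n}\,dy\Bigr)^k .$$
\end{lemma}
\begin{proof}
Fix the analyst's coins and a vector $a\in\mathbb R^k$ of answers. This fixes $q^1,\dots,q^k$ and $h$. Starting from $\cP_1=\cP$, define numbers $y_j$ and distributions $\cP_{j+1}$ by
$$y_j=a^j-q^j(\cP_j),\qquad\cP_{j+1}(x)\propto\cP_j(x)\,e^{2V'(y_j)q^j(x)/n}.$$
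None of these depends on $X$. Let $Y=\sum_jV'(y_j)\bigl(q^j(X)-q^j(\cP_j)\bigr)$. By the convexity of $V$, the density of $a$ given $X$ satisfies
$$\prod_jf\bigl(a^j-q^j(X)\bigr)\le e^Y\prod_je^{-V(y_j)}.$$
For $X\sim\cP^{\otimes n}$ and fixed $a$, the normalizing constants of the $\cP_j$ telescope. With Hoeffding's lemma this gives
$$\E_Xe^{2Y}=\Bigl(\prod_j\E_{x\sim\cP_j}\,e^{2V'(y_j)(q^j(x)-q^j(\cP_j))/n}\Bigr)^n\le\prod_je^{2V'(y_j)^2/n}.$$
Hoeffding's lemma also gives $\E_Xe^{2\lambda n(h(X)-h(\cP))}\le e^{2\lambda^2n}$. Apply the Cauchy--Schwarz inequality for each $a$ and integrate:
$$\E\,e^{\lambda n(h(X)-h(\cP))}\le e^{\lambda^2n}\int\prod_je^{-V(y_j)+V'(y_j)^2/n}\,da .$$
Each $y_j$ is $a^j$ minus a function of $a^1,\dots,a^{j-1}$. Integrating over $a^k,\dots,a^1$ in this order proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
For the upper bound, let
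$$n\ge\max\Bigl\{\frac{72\sqrt k}{\alpha\eps},\ \frac{32\log(2k/\delta)}{\eps^2}\Bigr\}.$$
Add noise with density $f(z)=\sigma^{-1}\cos^2(\pi z/2\sigma)$ on $[-\sigma,\sigma]$, where $\sigma=\alpha/2$. Put $b=\sigma\sqrt n/\pi$, which is at least $1$.

The function $-\log f$ is convex, with derivative $\frac\pi\sigma\tan(\pi z/2\sigma)$. Let $V$ equal $-\log f$ on the interval where this derivative lies in $[-\sqrt n,\sqrt n]$, and continue $V$ along its tangent lines outside that interval. Then $f\le e^{-V}$. On the interval, $e^{V'^2/n}\le1+2V'^2/n$ and $\int fV'^2/n\le\pi^2/(\sigma^2n)=b^{-2}$. At its endpoints $f=1/(\sigma(1+b^2))$, so each tail of $e^{-V}$ has mass at most $1/(\pi b^3)$. Hence
$$\int e^{-V+V'^2/n}\le1+\frac2{b^2}+\frac{2e}{\pi b^3}\le e^{4/b^2}.$$
Apply Lemma~\ref{lem:mgf} with $h=q^j$ and $\lambda=\pm\eps/4$. Markov's inequality and a union bound give
$$\Pr\Bigl[\exists j:\ |q^j(X)-q^j(\cP)|>\frac\eps2\Bigr]\le2k\exp\Bigl(-\frac{n\eps^2}{16}+\frac{16\pi^2k}{\alpha^2n}\Bigr)\le2k\,e^{-n\eps^2/32}\le\delta .$$
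Outside this event, every answer has error at most $\sigma+\eps/2\le\alpha$.

For the lower bound, first let $\cP$ be uniform on $\pmo^k$ and query the coordinates. By the standard lower bound on binomial tails, each empirical mean independently exceeds $\eps$ with probability $p\ge c_1e^{-c_2n\eps^2}$, for absolute constants $c_1,c_2>0$. Validity requires $1-(1-p)^k\le\delta$, and hence $kp\le2\delta$. For small enough $c$ this gives $n=\Omega(\log(k/\delta)/\eps^2)$.

Finally, Theorem~\ref{thm:lb} with $\eta=1/2$ gives $n=\Omega(\sqrt k/(\alpha\eps))$ once $k$ exceeds an absolute constant. For smaller $k$ this term is $O(1/\eps^2)$, because $\eps\le\alpha$, so the previous bound covers it.
\end{proof}

\end{document}
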